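# Maximizing Agreements with One-Sided Error by Intersections of XORs: The Threshold Is Half the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the XOR functions that accept every positive example of a sample, it is NP-hard to find one that rejects the most negative examples. Bshouty and Burroughs showed that an intersection of $1+\log m$ XORs that does at least as well can be found efficiently, where $m$ is the number of negative examples. We ask how many XORs are really needed. Unless NP = RP, the answer is $(\frac12\pm o(1))\log m$. We give a randomized polynomial-time algorithm that uses $\frac12\log m+\frac12\log\log m+O(1)$ XORs, and we show that $(\frac12-\gamma)\log m$ do not suffice for any constant $\gamma>0$. More generally, with $k$ XORs the number of errors can be brought within a factor of about $m/4^k$ of the optimum, and this is tight up to a factor $m^{o(1)}$. The algorithm rests on a new fact about sparse sets of binary vectors: their intersections with random subspaces are nearly linearly independent.

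**Keywords:** maximizing agreements, heuristic learning, one-sided error, parity functions, nearest codeword, binary matroids, approximation

## 1. Introduction

In the heuristic learning model of Pitt and Valiant (1988), a hypothesis may err on only one side of the sample. Bshouty and Burroughs (2005) studied the corresponding optimization problems for a concept class $C$ and a hypothesis class $H$.

**$C/H$-MNA**

**Input:** Multisets $\mathcal P$ and $\mathcal N$ of positive and negative examples over $\{0,1\}^n$.

**Output:** An $h\in H$ that accepts all of $\mathcal P$, and rejects at least as many examples of $\mathcal N$ as every $f\in C$ that accepts all of $\mathcal P$.

**$C/H$-MPA**

**Input:** As above.

**Output:** An $h\in H$ that rejects all of $\mathcal N$, and accepts at least as many examples of $\mathcal P$ as every $f\in C$ that rejects all of $\mathcal N$.

The class XOR has a special place in their work. Both problems are hard when $C=H=\mathrm{XOR}$, yet both can be solved exactly when the hypothesis may combine logarithmically many XORs. This paper locates the point at which the problems become tractable.

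Below that point it is useful to count errors instead of agreements. Write $m=|\mathcal N|$ for MNA and $m=|\mathcal P|$ for MPA. Logarithms are to base 2.

**Definition 1.** A function is *feasible* if it is correct on the side of the sample where no errors are allowed. Its *error* is the number of examples it misclassifies on the other side. Let $\mathrm{opt}$ be the least error of a feasible $f\in C$. An algorithm has *error ratio* $\rho\ge1$ if it returns a feasible $h\in H$ with error at most $\rho\cdot\mathrm{opt}$. A randomized algorithm must do so with probability at least $2/3$.

Solving MNA or MPA means achieving error ratio 1.

### 1.1. Concept classes

**XOR** consists of the functions $\langle a,x\rangle=\sum_i a_ix_i \bmod 2$ for $a\in\mathbb F_2^n$, together with the constant 1.

**$\cap^k$XOR** and **$\cup^k$XOR** consist of the conjunctions and the disjunctions of $k$ functions from XOR.

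By *the two problems* we mean XOR/($\cap^k$XOR)-MNA and XOR/($\cup^k$XOR)-MPA.

### 1.2. Previous results

Bshouty and Burroughs (2005, Theorems 27 and 28) solve the two problems in polynomial time for $k=1+\log m$. Each new XOR removes half of the remaining avoidable errors. Their negative results concern $k=1$. Later work on one-sided error, under the name of reliable learning, also treats parities (Kalai, Kanade, & Mansour, 2012; Kalai & Kanade, 2021), but does not restrict the form of the hypothesis. We know of no earlier bound below $(1-o(1))\log m$ that holds in every dimension, and of no study of lower bounds for growing $k$.

For $k=1$, minimizing the error is the nearest codeword problem with block length $m$ and dimension at most $n$. Berman and Karpinski (2002) achieve ratio $O(n/\log n)$ with a randomized algorithm. Running their algorithm and then halving shows that about $\log n$ XORs suffice. This gives the bound $\frac12\log m$ only when $n$ is at most about $\sqrt m$.

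Arora et al. (1997) proved that every constant ratio is NP-hard for nearest codeword. Hardness within a polynomial factor was announced by OpenAI (2026), by a reduction that recovers a solution from the power sums of sparse tables. We need hardness within the $(1-\epsilon)$-th power of the block length. We believe that this too has been announced, and we claim no novelty for it. A complete proof is included as Lemma 4.

### 1.3. Our results

Our main result is that the bound $1+\log m$ can be halved, and cannot be reduced by any larger constant factor. We also determine the error ratio below the threshold. In terms of $m$, each further XOR divides the best achievable ratio by four. Table 1 lists the bounds, all of which hold for both problems.

*Table 1.* Results for the two problems. Here $\gamma>0$ is any constant, and hardness assumes NP $\ne$ RP. In the last two rows, ratios below 1 are read as 1 for the algorithms, and hardness is for logarithmic $k$ and ratios at least 1.

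| Quantity | Polynomial time | Hard | Where |
|---|---|---|---|
| $k$ for ratio 1, in terms of $m$ | $\frac12\log m+\frac12\log\log m+O(1)$ | $(\frac12-\gamma)\log m$ | Cor. 13, Cor. 6 |
| $k$ for ratio 1, in terms of $n$ | $1+\lceil\log n\rceil$ | $(1-\gamma)\log n$ | Thm. 8, Cor. 6 |
| Ratio with $k$ XORs, in terms of $m$ | $O(m\log m/4^k)$ | $m^{1-\gamma}/4^k$ | Thm. 12, Thm. 5 |
| Ratio with $k$ XORs, in terms of $n$ | $3n/2^k$ | $n^{1-\gamma}/2^k$ | Thm. 8, Thm. 5 |

The algorithm behind the first and third rows is randomized and has three steps. It decodes every part of the sample that has high linear redundancy. It then picks $k-1$ XORs at random from those that remain. Finally it uses the last XOR to correct a linearly independent set of the surviving errors.

The difficulty is to show that almost all the surviving errors are independent. They are not an independent sample of the examples, since the survival of some examples forces the survival of others. Theorem 9 overcomes this by an algebraic argument that uses characteristic 2.

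Section 2 puts the two problems into a common form and lists the tools we use. Section 3 proves the negative results, and Section 4 the positive ones.

## 2. Preliminaries

### 2.1. General results for MNA and MPA

Two cases are trivial. In MNA, if no linear function is feasible, then the constant 1 is optimal. In MPA, if $\mathcal N$ is empty, then the constant 1 has no errors. In every other case opt is attained by a linear function, and the coefficient vectors of the feasible linear functions form an affine space. We parametrize this space by *points* $t\in\mathbb F_2^r$, where $r\le n$.

Each of the $m$ examples then gives a *constraint* $(v,b)\in\mathbb F_2^r\times\mathbb F_2$, such that the example is misclassified exactly when $\langle v,t\rangle=b$. In that case we say that $t$ *misses* the constraint. A tuple of points misses a constraint if every point in it does. A *system* is a multiset of constraints, and its *optimum* is the least number of constraints missed by a single point.

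Both problems thus reduce to one task: find $k$ points that miss few constraints, compared with the optimum.

**Lemma 2 (Bshouty & Burroughs, 2005).** *If every constraint of a system has $v\neq0$, then a point that misses at most half of the constraints can be found in polynomial time.*

**Proof:** Group the constraints by the last nonzero coordinate of $v$, and fix the coordinates of $t$ in order. The $i$-th coordinate decides the constraints of the $i$-th group, and one of its two values misses at most half of them. $\square$

For a set or multiset $S$ of vectors, let $\operatorname{null}(S)=|S|-\operatorname{rank}(S)$. We call a multiset $E$ *$d$-sparse* if $|S|\le d\cdot\operatorname{rank}(S)$ for all $S\subseteq E$.

### 2.2. Results from the literature

**Theorem 3.**

1. (Fraenkel & Yesha, 1979) *It is NP-hard to decide whether a system of quadratic equations over $\mathbb F_2$ has a solution.*
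2. (Edmonds, 1965) *For an integer $d\geq1$, a multiset of vectors is $d$-sparse if and only if it can be partitioned into $d$ linearly independent sets. This can be tested, and a partition found, in polynomial time.*
3. (Dvir et al., 2013) *A nonzero polynomial of total degree $\Delta$ over $\mathbb F_q$, in any number of variables, has expected multiplicity of vanishing at most $\Delta/q$ at a uniformly random point over $\mathbb F_q$.*

## 3. Negative results

### 3.1. Nearest codeword

The proof of the next lemma combines several known ideas. Quadratic equations are written in one variable, as by Kipnis and Shamir (1999). Solutions are recovered from power sums, as by OpenAI (2026). High powers are represented in low degree by the substitution of Parvaresh and Vardy (2005), with the interpolation argument of Guruswami, Umans, and Vadhan (2009).

**Lemma 4.** *For every $\epsilon>0$ the following is NP-hard. Given the solution set $A\subseteq\mathbb F_2^L$ of a system of linear equations, and integers $W,K$ with $K/W\ge L^{1-\epsilon}$, distinguish between these cases.*

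- *Yes: some vector of $A$ has Hamming weight at most $W$.*
- *No: every vector of $A$ has Hamming weight greater than $K$.*

**Proof:** We start with a quadratic system in $\ell$ variables, where $\ell$ is large. Let $s$ be a constant integer to be chosen later. Put $h=\ell^s$, $R=h^s$ and $K=\lfloor R/4\rfloor$. Let $q$ be a power of two with $2s\ell h<q\le4s\ell h$. Let $\mathbb F=\mathbb F_{q^\ell}$, which has degree $a=\ell\log q$ over $\mathbb F_2$.

Fix a basis of $\mathbb F$ over $\mathbb F_2$. Each coordinate of $\theta\in\mathbb F$ is a polynomial of the form $\sum_{i<a}c_i\theta^{2^i}$. Substitute the first $\ell$ coordinates for the variables of the quadratic system, and add the polynomial $Z^{2^a}+Z$. This gives a family $\mathcal Q\subseteq\mathbb F[Z]$ that has a common root in the algebraic closure $\overline{\mathbb F}$ if and only if the quadratic system is solvable. All exponents in $\mathcal Q$ belong to
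$$O=\{0\}\cup\{2^i:0\le i\le a\}\cup\{2^i+2^j:0\le i,j\le a\}.$$

Let $b=\lceil\log R\rceil$. For each $e\in O$ and each integer $i$ with $-b\le i\le a$, introduce an unknown table $\varphi_{e,i}:\mathbb F_q^s\to\mathbb F$. For $J=(J_0,\dots,J_{s-1})$, write $y^J=\prod_c y_c^{J_c}$ and $\|J\|=\sum_c J_ch^c$. Let $A$ consist of the families of tables, written in binary, for which there are values $\mu(x)\in\mathbb F$, indexed by dyadic rationals $x$, such that
$$\sum_{y\in\mathbb F_q^s}\varphi_{e,i}(y)\,y^J=\mu\bigl(e+2^i\|J\|\bigr)\quad\text{for all }e,i\text{ and all }J\in\{0,\dots,2h-1\}^s,\tag{1}$$
$$\mu(0)=1,\qquad\sum_e p_e\,\mu(e+j)=0\quad\text{for all }\sum_ep_eZ^e\in\mathcal Q\text{ and }0\le j<R.\tag{2}$$
Linear equations for $A$ can be computed in polynomial time by eliminating the unknowns $\mu(x)$. The number of tables, multiplied by $a$, is at most $\ell^5$. Hence $L\le\ell^5q^s=O(\ell^{s^2+s+5})$. Put $W=\ell^5q$. Then $K/W=\Omega(\ell^{s^2-s-6})$, which is at least $L^{1-\epsilon}$ when $s$ is large enough.

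*Suppose that $\mathcal Q$ has a common root $\theta$.* Then $\theta\in\mathbb F$. Put $\mu(x)=\theta^x$, with $0^0=1$. This is well defined because squaring permutes $\mathbb F$, and it satisfies (2).

Fix $e$ and $i$, and write $\mathbb F=\mathbb F_q(\omega)$. Choose a tuple $\Gamma=(\Gamma_0,\dots,\Gamma_{s-1})$ of polynomials over $\mathbb F_q$, of degree less than $\ell$, with $\Gamma_c(\omega)=\theta^{2^ih^c}$. For every $J$ in (1), the polynomial $\Gamma^J$ has degree less than $q$. Lagrange interpolation gives coefficients $\lambda_\alpha\in\mathbb F$, independent of $J$, with
$$\theta^{2^i\|J\|}=\Gamma(\omega)^J=\sum_{\alpha\in\mathbb F_q}\lambda_\alpha\Gamma(\alpha)^J.$$
So the table $\varphi_{e,i}(y)=\theta^e\sum_{\alpha:\Gamma(\alpha)=y}\lambda_\alpha$ satisfies (1). Each such table has at most $q$ nonzero entries, so the total weight is at most $W$.

*Now suppose that $A$ contains a vector of weight at most $K$.* A polynomial $G=\sum_jg_jZ^j$ *annihilates* a sequence $\sigma$ if $\sum_jg_j\sigma(j+j')=0$ for all $j'\ge0$. The sequence has *order at most $K$* if some nonzero polynomial of degree at most $K$ annihilates it. Two such sequences that agree on their first $2K$ terms are equal, because their difference has order at most $2K$.

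Fix $e$ and $i$. For $j<R$, let $J(j)$ be the vector of base-$h$ digits of $j$. The table $\varphi_{e,i}$ has at most $K$ nonzero entries. So there are $g_0,\dots,g_K$, not all zero, such that $\sum_jg_jy^{J(j)}$ vanishes on its support. Multiplying by $y^{J(j')}$ and using (1) gives
$$\sum_jg_j\,\mu\bigl(e+2^i(j+j')\bigr)=0\qquad(0\le j'<R).$$
Hence there is an infinite sequence $\sigma_{e,i}$ of order at most $K$ with $\sigma_{e,i}(j)=\mu(e+2^ij)$ for all $j<R$.

If $G$ annihilates $\sigma$, then so does $G^2$, which is a polynomial in $Z^2$. Thus passing to the even-indexed terms does not increase the order. Neither does shifting. Comparing the first $2K$ terms, we get, for all $j\ge 0$,
$$\sigma_{e,i+1}(j)=\sigma_{e,i}(2j),\qquad\sigma_{e+2^i,i}(j)=\sigma_{e,i}(j+1),\tag{3}$$
whenever the sequences involved are defined.

Let $G\neq 0$ annihilate $\sigma_{e,-b}$ and have degree at most $K$, and let $\zeta$ range over its distinct roots. Since $2^b\ge K$, the polynomial $G$ divides $\prod_\zeta(Z^{2^b}-\zeta^{2^b})$. By (3), the squarefree polynomial $\prod_\zeta(Z-\zeta^{2^b})$ annihilates $\sigma_{e,0}$. So there is a function $c_e:\overline{\mathbb F}\to\overline{\mathbb F}$, with at most $K$ nonzero values, such that
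$$\sigma_{e,i}(j)=\sum_\theta c_e(\theta)\,\theta^{2^ij}\qquad(0\le i\le a,\ j\ge0).$$
The map $\theta\mapsto\theta^{2^i}$ is injective, and distinct geometric sequences are linearly independent. The second identity in (3) therefore gives $c_{e+2^i}(\theta)=\theta^{2^i}c_e(\theta)$. It follows that $c_e(\theta)=\theta^ec_0(\theta)$ for all $e\in O$.

Now (2) says that $\sum_\theta c_0(\theta)P(\theta)\theta^j=0$ for all $P\in\mathcal Q$ and $j<R$. By the Vandermonde determinant, $c_0(\theta)P(\theta)=0$ for every $\theta$. Since $\mu(0)=1$, some $c_0(\theta)$ is nonzero, and this $\theta$ is a common root of $\mathcal Q$. $\square$

### 3.2. Intersections and unions of XORs

**Theorem 5.** *Let $\beta,\gamma>0$ be constants with $\beta+\gamma\le1$. Unless NP = RP, neither of the two problems has a randomized polynomial-time algorithm with*

1. *$k=\lceil\frac\beta2\log m\rceil$ and error ratio $m^{1-\beta-\gamma}$, or*
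2. *$k=\lceil\beta\log n\rceil$ and error ratio $n^{1-\beta-\gamma}$.*

**Proof:** Take an instance from Lemma 4 with $\epsilon=\gamma/3$. We may assume that $L$ is large and that $A$ is nonempty. Put $n=L+1$ and $k'=k+1$. For item 1 take $m=\lceil L^{(1+\epsilon)/(1-\beta/2)}\rceil$, and for item 2 take $m=2^{k'+5}k'L$. In both cases
$$m\ge2^{k'+5}k'L.$$

Let $p$ be a power of two with $k'/K\le p<2k'/K$. For large $L$ we have $p\le1/2$. Draw $m$ *tests* $u\in\mathbb F_2^L$, setting each coordinate to 1 independently with probability $p$. A vector $x\in A$ *fails* the test $u$ if $\langle u,x\rangle=1$.

In the Yes case, some $x\in A$ fails each test with probability at most $pW$. By Markov's inequality, with probability at least $9/10$ it fails at most $20mk'W/K$ tests.

In the No case, fix $x_1,\dots,x_{k'}\in A$ and write $x_S=\sum_{i\in S}x_i$. The probability that all of them fail a given test is
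$$2^{-k'}\sum_{S\subseteq\{1,\dots,k'\}}(-1)^{|S|}(1-2p)^{\operatorname{wt}(x_S)}.$$
The empty set contributes 1 to the sum, and the other even sets contribute nonnegative terms. For odd $|S|$ we have $x_S\in A$, so the term has absolute value at most $e^{-2pK}\le2^{-k'}$. The probability is therefore at least $2^{-k'-1}$.

By the Chernoff bound, the chance that these vectors have at most $m2^{-k'-2}$ common failures is at most $e^{-2k'L}$. There are at most $2^{k'L}$ tuples. So, with probability $1-o(1)$, every $k'$ vectors of $A$ have more than $m2^{-k'-2}$ common failures.

We now build the samples. Write coefficient vectors as $(x_0,x)\in\mathbb F_2\times\mathbb F_2^L$, and let $\langle\alpha,x\rangle=\delta$ range over the equations of $A$.

*For MNA,* let $\mathcal P$ consist of $(1,\mathbf 0)$ and the vectors $(\delta+1,\alpha)$. Let $\mathcal N$ consist of $(0,u)$ for each test $u$. The feasible linear functions are the $(1,x)$ with $x\in A$, and their errors are their failed tests. In an intersection, replacing the constant 1 by a feasible linear function, or adding a feasible function, does not increase the error.

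*For MPA,* let $\mathcal N$ consist of the zero vector and the vectors $(\delta,\alpha)$. Let $\mathcal P$ consist of $(1,u)$ for each test $u$. The feasible functions form a linear space. Those with $x_0=1$ correspond to $A$, and their errors are again their failed tests. Given a feasible union of $k$ functions, adjoin a feasible function with $x_0=1$, and add it to each of the functions with $x_0=0$. This does not enlarge the set of common zeros.

In both problems, then, every feasible hypothesis in the No case has error greater than $m2^{-k'-2}$. In the Yes case, $\mathrm{opt}\le20mk'W/K$. An algorithm distinguishes the two cases if its error ratio is at most
$$\frac{L^{1-\epsilon}}{80\,k'\,2^{k'}}.$$
This quantity is $\Omega(m^{1-\beta-2\epsilon}/\log m)$ in item 1 and $\Omega(n^{1-\beta-\epsilon}/\log n)$ in item 2. Both exceed the stated ratios. So either algorithm would give NP $\subseteq$ BPP, and hence NP = RP. $\square$

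Taking $\beta+\gamma=1$ gives the following.

**Corollary 6.** *Let $\gamma>0$. Unless NP = RP, neither of the two problems can be solved in randomized polynomial time with $k\le(\frac12-\gamma)\log m$, or with $k\le(1-\gamma)\log n$.*

## 4. Positive results

In this section we assume that the optimum of the system is known. The algorithms try every value from 0 to $m$, abandon a run if one of its steps is impossible, and return the best tuple found.

### 4.1. Decoding the dense part

**Lemma 7.** *From a system with optimum $w_0$, one can compute in polynomial time a residual system, with some optimum $w\le w_0$, and an affine map from its points to the points of the original system, such that the following hold.*

1. *The dimension and the number of constraints do not increase.*
2. *A tuple that misses $e$ residual constraints is mapped to a tuple that misses $e+w_0-w$ original constraints.*
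3. *The multiset of vectors $v$ in the residual constraints is $(2w+1)$-sparse.*

**Proof:** Start with $w=w_0$ and repeat the following. Delete the constraints with $v=0$. Each of them is missed by all points or by none, and we decrease $w$ by the number of the first kind. Put $d=2w+1$, and stop if the remaining vectors are $d$-sparse.

Otherwise, use Theorem 3, part 2, to find a minimal submultiset $S$ that is not $d$-sparse. Then $|S|>d\cdot\operatorname{rank}(S)$. After one element is removed, $S$ splits into $d$ independent sets. By counting, each of these is a basis of the span of $S$.

Each of the $d$ bases determines a linear functional on this span, namely the one that takes the value $b+1$ at $v$ for each of its constraints $(v,b)$. An optimal point $t^*$ misses $w$ constraints, so it misses none in at least $w+1$ of the bases. Hence a strict majority of the $d$ functionals equal the restriction of $t^*$ to the span.

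Restrict the system to the affine subspace of points that agree with the majority functional, and reparametrize. The optimum is unchanged and the dimension drops. The procedure therefore ends after at most $n$ restrictions. $\square$

By item 2, a ratio $\rho\ge1$ for the residual system gives ratio $\rho$ for the original one. If $w=0$, the residual vectors are independent, and we can solve for a point that misses nothing. From now on we assume $w\ge1$.

**Theorem 8.** *The two problems have deterministic polynomial-time algorithms with error ratio $\max\{1,3n/2^k\}$. They are in P for $k=1+\lceil\log n\rceil$.*

**Proof:** The residual system has at most $(2w+1)n$ constraints. Apply Lemma 2 a total of $k$ times, each time to the constraints missed by all earlier points. At most $(2w+1)n/2^k\le3wn/2^k$ constraints remain. If $2^k\ge2n$, then fewer than $w+1$ remain. $\square$

### 4.2. Random sections of sparse sets

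When the dimension is large, we use the sparsity of the residual system in a different way. The kernel of a random matrix with $k$ rows contains, on average, a $2^{-k}$ fraction of a set of nonzero vectors. The next theorem says that the nullity of this part decays like $4^{-k}$.

For an integer $d\ge1$, let $Q(d)$ be the least power of two $Q=2^\kappa$ with $Q\ge2d(\kappa+1)$. Then $Q(d)=O(d\log 2d)$.

**Theorem 9.** *Let $E\subseteq\mathbb F_2^r$ be a $d$-sparse set of distinct nonzero vectors, and let $H$ be a uniformly random $k\times r$ matrix over $\mathbb F_2$, with $k\geq1$. Then*
$$\mathbb E\bigl[\operatorname{null}(E\cap\ker H)\bigr]\le\frac{Q(d)\,|E|}{4^k}.$$

The bound is tight up to a constant factor, including the logarithm in $Q(d)$. Indeed, take $E=\mathbb F_2^r\setminus\{0\}$, $d=\lceil(2^r-1)/r\rceil$ and $k=r-2$. The right side is $O(1)$. The kernel always has dimension at least 2, so the left side is at least 1.

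The main step of the proof is the following lemma. Let $\xi=(\xi_1,\dots,\xi_r)$ and $\eta=(\eta_1,\dots,\eta_r)$ be indeterminates, and let $\mathbb K=\mathbb F_2(\xi,\eta)$. For $u\in E$ put
$$h(u)=\langle u,\xi\rangle,\qquad g(u)=\langle u,\eta\rangle,\qquad z(u)=h(u)/g(u).$$

**Lemma 10.** *Let $E$ be as in Theorem 9, and let $Q=Q(d)$. The vectors*
$$u\otimes\bigl(1,z(u),\dots,z(u)^{Q-1}\bigr),\qquad u\in E,$$
*are linearly independent over $\mathbb K$.*

When $E$ is the edge set of a graph, these vectors are, up to scaling, the rows of the cofactor matrix (Whiteley, 1996), taken in characteristic 2. Independence then follows by repeatedly removing a vertex of small degree. A general sparse set has no analogue of such a vertex. The differentiation step below is a form of the familiar argument for spaces of matrices of bounded rank (Flanders, 1962).

**Proof:** Suppose not, and let $S\subseteq E$ index a minimal dependent subfamily. Put $N=|S|$ and $r_0=\operatorname{rank}(S)$. The set $S$ contains two distinct nonzero binary vectors, so $r_0\ge2$. By minimality, the vector $\lambda\in\mathbb K^S$ of coefficients of the dependence has no zero entry.

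We work in $\mathbb K^S$, with entrywise multiplication and the standard bilinear form. Let $x_i\in\mathbb K^S$ be the coordinate function $u\mapsto u_i$. For $D\ge0$ define
$$V_D=\operatorname{span}\{x_iz^j:1\le i\le r,\ 0\le j<D\},\qquad f(D)=\dim V_D.$$
Then $f(0)=0$, $f(1)=r_0$, $f(Q)=N-1$, and $\lambda\perp V_Q$.

For $D\geq 1$, multiplication by $z$ maps $V_D/V_{D-1}$ onto $V_{D+1}/V_D$. Thus $f$ is concave, and
$$f(Q-j)\ge(1-j/Q)(N-1)\qquad(0\le j\le Q).\tag{4}$$

Fix $D$ with $1\le D\le Q/2$, and let
$$U=\operatorname{span}\{x_iz^{2j}:1\le i\le r,\ 0\le j<D\}.$$
The entries of $x_i$ are 0 or 1, so the generators of $U$ are the entrywise squares of the generators of $V_D$. In characteristic 2, squaring the entries of a matrix squares all its minors. Hence $\dim U=f(D)$.

We also have $U+zU=V_{2D}$. Consider the surjection $U\times U\to V_{2D}$ given by $(y,y')\mapsto zy+y'$. Its kernel is isomorphic to
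$$Y=\{y\in U:zy\in U\},$$
and therefore
$$\dim Y=2f(D)-f(2D).\tag{5}$$

Let $\partial_i=\partial/\partial\xi_i$ act entrywise. It annihilates every generator of $U$, since these are squares. By the product rule, $\partial_iU\subseteq U$. Moreover $\partial_iz=x_i/g$. So for $y\in Y$,
$$x_i\,y/g=\partial_i(zy)-z\,\partial_iy\in U+zU=V_{2D}.$$
It follows that $x_iz^jy/g\in V_Q$ for all $i$ and all $0\le j\le Q-2D$. Since $\lambda\perp V_Q$, the vector $\lambda y/g$ is orthogonal to $V_{Q-2D+1}$.

The linear map $y\mapsto\lambda y/g$ is injective, because $\lambda$ has no zero entry. Combining this with (4) and (5),
$$2f(D)-f(2D)\le N-f(Q-2D+1)\le1+\frac{2DN}{Q}.$$
Dividing by $2D$,
$$\frac{f(D)}{D}-\frac{f(2D)}{2D}\le\frac1{2D}+\frac NQ.$$
Write $Q=2^\kappa$ and sum over the $\kappa$ values $D=1,2,4,\dots,Q/2$. The left side telescopes to $r_0-(N-1)/Q$, and the terms $1/(2D)$ sum to less than 1. Using $Q\ge2d(\kappa+1)$ and then $N\le dr_0$, we obtain
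$$r_0-1<\frac{(\kappa+1)N}{Q}\le\frac N{2d}\le\frac{r_0}2.$$
This contradicts $r_0\ge2$. $\square$

We now specialize the indeterminates. Bounding a loss of rank by a multiplicity of vanishing is a known device; see Guruswami and Kopparty (2016).

**Proof of Theorem 9:** Put $q=2^k$ and $Q=Q(d)$. Let $M$ be the polynomial matrix whose row for $u\in E$ is
$$u\otimes\bigl(h(u)^jg(u)^{Q-1-j}\bigr)_{0\le j<Q}.$$
By Lemma 10, some $|E|\times|E|$ minor of $M$ is a nonzero polynomial. Its degree is $|E|(Q-1)$.

Substitute uniformly random vectors from $\mathbb F_q^r$ for $\xi$ and $\eta$. Suppose that $M$ has rank $|E|-c$ at this point. After row operations with constant coefficients, $c$ of its rows vanish at the point, so the minor vanishes there with multiplicity at least $c$. By Theorem 3, part 3,
$$\mathbb E\bigl[\,|E|-\operatorname{rank}M\,\bigr]\le|E|(Q-1)/q.\tag{6}$$

For each of the $q+1$ points $\pi=(\alpha:\beta)$ of the projective line over $\mathbb F_q$, let
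$$Z_\pi=\{u\in E:\alpha h(u)+\beta g(u)=0\}.$$
The vector $\alpha\xi+\beta\eta$ is uniform in $\mathbb F_q^r$. Expanding it in a basis of $\mathbb F_q$ over $\mathbb F_2$ shows that each $Z_\pi$ has the distribution of $E\cap\ker H$.

Let $B=\{u\in E:h(u)=g(u)=0\}$, so that $\mathbb E|B|=|E|/q^2$. The sets $Z_\pi\setminus B$ partition $E\setminus B$. On one such set the pairs $(h(u),g(u))$ are all proportional. The corresponding rows of $M$ are therefore scalar multiples of $u\otimes y_\pi$ for a single vector $y_\pi$, and their rank is at most $\operatorname{rank}(Z_\pi\setminus B)$. Hence
$$\sum_\pi\operatorname{null}(Z_\pi\setminus B)\le|E|-\operatorname{rank}M.$$
Finally, $\operatorname{null}(Z_\pi)\le\operatorname{null}(Z_\pi\setminus B)+|B|$. Averaging over $\pi$ and using (6),
$$\mathbb E\bigl[\operatorname{null}(E\cap\ker H)\bigr]\le\frac{|E|(Q-1)}{q(q+1)}+\frac{|E|}{q^2}\le\frac{Q|E|}{q^2}.\qquad\square$$

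The *critical number* of $E$ is the least number of linear functionals with no common zero in $E$ (Crapo & Rota, 1970). For a nonempty $d$-sparse set it is at most $d$, by Theorem 3, part 2, and at most $1+\log|E|$, by Lemma 2. Theorem 9 gives a third bound.

**Corollary 11.** *A nonempty $d$-sparse set $E$ of nonzero binary vectors has critical number at most $\frac12\log\bigl(|E|\,d\log2d\bigr)+O(1)$.*

**Proof:** If $4^k>Q(d)|E|$, then $E\cap\ker H$ is linearly independent for some $H$ with $k$ rows. One more functional takes the value 1 on all of it. $\square$

### 4.3. The algorithm

**Theorem 12.** *There is an absolute constant $c$ such that, for $k,m\ge2$, the two problems have randomized polynomial-time algorithms with error ratio*
$$\max\Bigl\{1,\ \frac{c\,m\log m}{4^k}\Bigr\}.$$

**Proof:** The algorithm is as follows.

1. Compute the residual system of Lemma 7.
2. Choose points $t_1,\dots,t_{k-1}$ of it independently and uniformly.
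3. Let $Z$ be the set of distinct constraints missed by all of them.
4. Scan $Z$ in order of nonincreasing multiplicity. Keep $(v,b)$ if $v$ is independent of the vectors already kept. Let $I$ be the set of constraints kept.
5. Solve for a point $t_k$ with $\langle v,t_k\rangle=b+1$ for all $(v,b)\in I$.
6. Return the hypothesis given by $t_1,\dots,t_k$.

Let $w\ge1$ be the residual optimum, and put $d=2w+1$. For $j\ge1$, let $E_j$ be the set of distinct residual constraints of multiplicity at least $j$, regarded as vectors $(v,b)$. Appending the coordinate $b$ cannot reduce rank. So each $E_j$ is a $d$-sparse set of distinct nonzero vectors, and $\sum_j|E_j|\le m$.

On $Z$ we have $b=\langle v,t_1\rangle$, so the vectors $v$ and the vectors $(v,b)$ satisfy the same linear relations. By the order of the scan, $I\cap E_j$ is a basis of $Z\cap E_j$ for every $j$. The returned tuple misses only constraints in $Z\setminus I$. Counted with multiplicity, their number is
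$$X=\sum_j|(Z\cap E_j)\setminus I|=\sum_j\operatorname{null}(Z\cap E_j).$$

The set $Z\cap E_j$ is the intersection of $E_j$ with the kernel of the matrix with rows $(t_1,1),\dots,(t_{k-1},1)$. This kernel is distributed as the kernel of a uniform matrix with $k-1$ rows, conditioned on its last column being nonzero. To see this, apply invertible row operations, depending only on the last column, that turn that column into the all-ones vector. They preserve the kernel and leave the other columns uniform.

The conditioning event has probability at least $1/2$. Theorem 9 therefore gives
$$\mathbb E[X]\le2\sum_j\frac{Q(d)|E_j|}{4^{k-1}}\le\frac{8\,Q(2w+1)\,m}{4^k}=O\Bigl(w\cdot\frac{m\log m}{4^k}\Bigr).$$
By Markov's inequality, $X$ is at most three times this bound with probability at least $2/3$. Item 2 of Lemma 7 completes the proof. $\square$

**Corollary 13.** *XOR/($\cap^k$XOR)-MNA and XOR/($\cup^k$XOR)-MPA can be solved in randomized polynomial time for*
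$$k=\tfrac12\log m+\tfrac12\log\log m+O(1).$$
*Unless NP = RP, the coefficient $\frac12$ of $\log m$ cannot be replaced by any smaller constant.*

**Proof:** Take the least $k\ge2$ with $4^k\ge c\,m\log m$ in Theorem 12. The second claim is Corollary 6. $\square$
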